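\documentclass[10pt,journal,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\MSE}{MSE}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\mmin}{\mu_{\min}}
\newcommand{\mmax}{\mu_{\max}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bQ}{\bm{Q}}
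\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bLambda}{\bm{\Lambda}}

\title{A Short Proof That Greedy Sampling of\\ Graph Signals Is Near-Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy search is a standard way to choose the nodes at which a graph signal is observed, even though the interpolation mean-square error lacks the supermodularity behind the classical greedy guarantee. Chamon and Ribeiro accounted for its success by bounding a constant~$\alpha$ that measures how close this error is to being supermodular. This note gives a short proof of their theorem. A sample is switched on continuously, which expresses the error reduction it brings as the integral of a squared norm. Bounding that norm confines the reduction to an interval that does not depend on the other samples. Monotonicity and both of the original bounds on~$\alpha$ follow at once, with better constants. The argument uses neither the matrix inversion lemma, nor the fact that inversion reverses the semidefinite order, nor eigenvalue perturbation inequalities. Separately, the same integral is shown to improve a sharper bound obtained later by Chamon, Pappas, and Ribeiro.
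\end{abstract}

\section{Introduction}

A signal on a graph that occupies few graph frequencies can be estimated from its values on a small set of nodes~\cite{Shuman,Chen}. When these values are noisy, the mean-square error~(MSE) of the estimate depends on which nodes are chosen, and the choice is often made greedily. The guarantee of Nemhauser, Wolsey, and Fisher~\cite{NWF} does not cover this practice, because a sample can become more useful after others have been taken. Chamon and Ribeiro~\cite[Thm.~3]{CR} showed that its usefulness grows by at most a factor~$1/\alpha$, gave explicit lower bounds on~$\alpha$, and concluded that the relative suboptimality of~$\ell$ greedy samples with respect to the best~$k$ samples is at most~$e^{-\alpha\ell/k}$.

The substance of this result is the bound on~$\alpha$. In~\cite{CR}, it is obtained by expanding a ratio of MSE increments with the matrix inversion lemma, estimating four quadratic forms by Rayleigh quotient and singular value inequalities, and optimizing the outcome over the parameters of the node. This is done once for homoscedastic priors and again for general ones. The shortest later proof we know is that of Chamon, Pappas, and Ribeiro~\cite[Thm.~3]{CPR}, which also gives a better constant~(see~\cite{CRdesign} for a related bound). They show that the error covariance decreases in the semidefinite order, prove a two-sided comparison between each increment and an auxiliary trace, and then compare the auxiliary traces of nested sets. A change of variables extends their result to weighted errors~\cite{CAR}. Other works, such as~\cite{Bian,Harshaw}, obtain greedy guarantees by bounding the submodularity ratio of Das and Kempe~\cite{DK}. That ratio is at least~$\alpha$, so a lower bound on it is not a lower bound on~$\alpha$.

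In this note, we prove the theorem of~\cite{CR} by estimating a single increment, without relating the error covariances of different sets. After recalling the model~(Section~\ref{S:model}), we write the increment as the integral of a weighted squared norm and bound that norm on both sides. This one estimate replaces the three lemmas of~\cite{CR}, and only the usual greedy recursion remains~(Section~\ref{S:main}). We then show that the same integral improves the constant of~\cite{CPR}~(Section~\ref{S:refine}). This last step is not needed for the main theorem.

The ingredients have precedents. The derivative we use is classical in optimal design~\cite{Fedorov}. Integrating derivatives along segments is an established way to study exact supermodularity~\cite{SCL,JST}, and it is applied to the spectral norm in~\cite[Thm.~4]{CPR}. For the unweighted trace, the estimate in Lemma~\ref{L:gain} below was obtained by Kohara \emph{et al.}~\cite[eqs.~(14)--(15)]{Kohara}, who compare the ordered eigenvalues of two matrices one by one and use the result to bound curvature~(see also~\cite{Bian,SK}). The greedy recursion is that of~\cite{NWF}, as adapted in~\cite{DK,CR}, and we do not simplify it. Our contribution is the direct proof of the weighted estimate, the observation that it contains all the matrix analysis required by~\cite[Thm.~3]{CR}, and the refinement in Section~\ref{S:refine}.

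\textbf{Notation}: Vectors and matrices are set in boldface and sets in calligraphic type, with~$\{\}$ for the empty set. The conjugate transpose is~$(\cdot)^H$ and the Euclidean norm is~$\norm{\cdot}$. For Hermitian matrices, $\lmin$ and~$\lmax$ are the extreme eigenvalues and~$\bm{X} \preceq \bm{Y}$ means that~$\bm{Y}-\bm{X}$ is positive semidefinite. The condition number of~$\bW \succeq 0$ is~$\kappa_2(\bW) = \lmax(\bW)/\lmin(\bW)$, with the convention~$1/\kappa_2(\bW) = 0$ if~$\bW$ is singular.

\section{Interpolation Error and Sampling Sets}
\label{S:model}

We use the model of~\cite{CR}. A graph has a set~$\calV$ of~$n$ nodes, and~$\bV_\calK \in \mathbb{C}^{n \times |\calK|}$ collects the orthonormal graph Fourier vectors of a set of frequencies~$\calK$. Its $i$-th row is~$\bm{v}_i^H$. The signal is~$\bm{x} = \bV_\calK \bar{\bm{x}}$ and its noisy version is~$\bm{y} = \bm{x} + \bm{w}$. The vectors~$\bar{\bm{x}}$ and~$\bm{w}$ are zero-mean and uncorrelated, with positive definite diagonal covariances~$\bLambda$ and~$\bLambda_w = \diag(\lambda_{w,i})$.

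\subsection{The interpolation MSE}

Given a matrix~$\bH$, the goal is to estimate~$\bH\bm{x}$ linearly from the entries of~$\bm{y}$ in a sampling set~$\calS \subseteq \calV$. Let~$\ba_i = \lambda_{w,i}^{-1/2}\bm{v}_i$ and~$\bW = \bV_\calK^H \bH^H \bH \bV_\calK \succeq 0$. The least achievable error is
\begin{equation}\label{E:mse}
	\MSE(\calS) = \Tr\left[ \bW \bZ(\calS)^{-1} \right],
	\qquad
	\bZ(\calS) = \bLambda^{-1} + \sum_{i \in \calS} \ba_i \ba_i^H .
\end{equation}
This is the objective studied in~\cite{CR}, and it is all that the later sections use.

For completeness, we recall why the textbook formula~\eqref{E:mse} holds~\cite{Kailath}. After rescaling, the samples are~$\tilde{\bm{y}} = \bF\bar{\bm{x}} + \tilde{\bm{w}}$, where~$\bF$ has rows~$\ba_i^H$, $i \in \calS$, and~$\tilde{\bm{w}}$ has covariance~$\bI$. With~$\bZ = \bZ(\calS)$, the estimate~$\bZ^{-1}\bF^H\tilde{\bm{y}}$ of~$\bar{\bm{x}}$ has error~$\bm{e} = \bZ^{-1}(\bLambda^{-1}\bar{\bm{x}} - \bF^H\tilde{\bm{w}})$, so that~$\E \bm{e}\tilde{\bm{y}}^H = \bm{0}$ and~$\E \bm{e}\bm{e}^H = \bZ^{-1}$. By orthogonality, the best linear estimate of~$\bH\bm{x}$ has error~$\bH\bV_\calK\bm{e}$, whose mean square is~\eqref{E:mse}.

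\subsection{Greedy selection}

Fix a budget~$k \geq 1$ and let~$\calS^\star$ minimize~$\MSE(\calS)$ subject to~$|\calS| \leq k$. The \emph{gain} of a node~$u \notin \calS$ is
\begin{equation*}
	\Delta_u(\calS) = \MSE(\calS) - \MSE(\calS \cup \{u\}) .
\end{equation*}
Greedy sampling starts from~$\calG_0 = \{\}$ and forms~$\calG_{j+1}$ by adding to~$\calG_j$ a node of largest gain, with ties broken arbitrarily.

\section{Near-Optimality of Greedy Sampling}
\label{S:main}

\subsection{Approximate supermodularity and the main result}

Following~\cite{CR}, let~$\alpha$ be the largest number in~$[0,1]$ such that
\begin{equation}\label{E:alpha}
	\Delta_u(\calA) \geq \alpha\, \Delta_u(\calB)
	\qquad \text{for all } \calA \subseteq \calB \subseteq \calV \text{ and } u \notin \calB .
\end{equation}
It exists because gains are non-negative, as shown below. Since~$\calA = \calB$ is allowed, the restriction~$\alpha \leq 1$ matters only if all gains vanish. Fix also any constants
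\begin{equation*}
	0 < \mmin \leq \lmin\left[ \bLambda^{-1} \right],
	\qquad
	\mmax \geq \lmax\left[ \bLambda^{-1} + \bV_\calK^H \bLambda_w^{-1} \bV_\calK \right] .
\end{equation*}
The two matrices in brackets are~$\bZ(\{\})$ and~$\bZ(\calV)$.

\begin{theorem}\label{T:main}
For every~$0 \leq \ell \leq n$,
\begin{equation}\label{E:greedy}
	\MSE(\calG_\ell) - \MSE(\calS^\star)
	\leq e^{-\alpha\ell/k} \left[ \MSE(\{\}) - \MSE(\calS^\star) \right],
\end{equation}
where
\begin{equation}\label{E:general}
	\alpha \geq \frac{\mmin^2}{\kappa_2(\bW)\,\mmax^2}
	\geq \frac{\lmax(\bLambda_w)^{-1} + \mmax^{-1}}{\lmax(\bLambda_w)^{-1} + \mmin^{-1}}
	\cdot \frac{\mmin^2}{\kappa_2(\bW)\,\mmax^2} .
\end{equation}
If~$\bLambda = \sigma_x^2\bI$ and~$\bLambda_w = \sigma_w^2\bI$, then, with~$\gamma = \sigma_x^2/\sigma_w^2$,
\begin{equation}\label{E:homo}
	\alpha \geq \frac{1}{\kappa_2(\bW)\,(1+\gamma)^2}
	\geq \frac{1+2\gamma}{\kappa_2(\bW)\,(1+\gamma)^4} .
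\end{equation}
\end{theorem}

Inequality~\eqref{E:greedy} is the guarantee of~\cite[Thm.~3]{CR} with its denominator cleared, and the rightmost terms of~\eqref{E:general} and~\eqref{E:homo} are the bounds stated there. The middle terms are the stronger bounds that our proof produces. They hold because the gain of~$u$ is comparable to~$\norm{\ba_u}^2$ no matter what else has been sampled:

\begin{lemma}\label{L:gain}
For all~$\calS \subseteq \calV$ and~$u \notin \calS$,
\begin{equation}\label{E:gain}
	\frac{\lmin(\bW)}{\mmax^2}\, \norm{\ba_u}^2
	\leq \Delta_u(\calS) \leq
	\frac{\lmax(\bW)}{\mmin^2}\, \norm{\ba_u}^2 .
\end{equation}
\end{lemma}

\begin{remark}
The additional factor on the right of~\eqref{E:general} arises in~\cite{CR} from the denominator in the matrix inversion lemma. In~\cite[App.~A]{CR}, that denominator is written with~$\lambda_{w,u}^{-1}$ where the lemma gives~$\lambda_{w,u}$. The factor is at most one in either case, so Theorem~\ref{T:main} establishes both the printed bound and its corrected form.
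\end{remark}

\subsection{Proof of Lemma~\ref{L:gain}}

For~$t \in [0,1]$, let~$\bZ_t = \bZ(\calS) + t\,\ba_u\ba_u^H$ and~$\bb_t = \bZ_t^{-1}\ba_u$. Differentiating~$\bZ_t\bZ_t^{-1} = \bI$ gives~$\frac{d}{dt}\bZ_t^{-1} = -\bb_t\bb_t^H$, and therefore
\begin{equation}\label{E:integral}
	\Delta_u(\calS) = \Tr\left[ \bW \left( \bZ_0^{-1} - \bZ_1^{-1} \right) \right]
	= \int_0^1 \bb_t^H \bW \bb_t \, dt .
\end{equation}
Since~$\mmin\bI \preceq \bZ(\{\}) \preceq \bZ_t \preceq \bZ(\calV) \preceq \mmax\bI$, we have~$\norm{\ba_u}/\mmax \leq \norm{\bb_t} \leq \norm{\ba_u}/\mmin$. The integrand lies between~$\lmin(\bW)\norm{\bb_t}^2$ and~$\lmax(\bW)\norm{\bb_t}^2$, hence between the two ends of~\eqref{E:gain}. \qed

\subsection{Proof of Theorem~\ref{T:main}}

By~\eqref{E:gain}, gains are non-negative, i.e., the MSE is decreasing. Neither end of~\eqref{E:gain} depends on~$\calS$, and the lower end is~$\mmin^2/[\kappa_2(\bW)\mmax^2]$ times the upper end. This proves the first inequality in~\eqref{E:general}, and the second holds because~$\mmin \leq \mmax$. For~\eqref{E:homo}, use~$\bV_\calK^H\bV_\calK = \bI$ to take~$\mmin = \sigma_x^{-2}$ and~$\mmax = \sigma_x^{-2}(1+\gamma)$, and note that~$1 + 2\gamma \leq (1+\gamma)^2$.

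For~\eqref{E:greedy}, let~$\delta_j = \MSE(\calG_j) - \MSE(\calS^\star)$. Fix~$j < \ell$ and list~$\calS^\star \setminus \calG_j$ as~$s_1,\dots,s_r$, where~$r \leq k$. Monotonicity, \eqref{E:alpha}, and the greedy choice give the three inequalities in
\begin{align*}
	\alpha\,\delta_j
	&\leq \alpha \left[ \MSE(\calG_j) - \MSE(\calG_j \cup \calS^\star) \right]
	= \alpha \sum_{i=1}^r \Delta_{s_i}(\calG_j \cup \{s_1,\dots,s_{i-1}\})
	\\
	&\leq \sum_{i=1}^r \Delta_{s_i}(\calG_j)
	\leq k\,(\delta_j - \delta_{j+1}) .
\end{align*}
Thus~$\delta_{j+1} \leq (1-\alpha/k)\,\delta_j$. Since~$0 \leq 1-\alpha/k \leq e^{-\alpha/k}$ and~$\delta_0 \geq 0$, we obtain~$\delta_\ell \leq (1-\alpha/k)^\ell\,\delta_0 \leq e^{-\alpha\ell/k}\delta_0$. \qed

\section{A Sharper Bound from the Same Integral}
\label{S:refine}

The proof of Theorem~\ref{T:main} is complete, and its bound on~$\alpha$ never used the inclusion~$\calA \subseteq \calB$. The argument of~\cite{CPR} does use it, and in the present setting gives the stronger bound
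\begin{equation*}
	\alpha \geq \rho, \qquad \text{where} \quad \rho = \frac{\mmin}{\kappa_2(\bW)\,\mmax} \leq 1 .
\end{equation*}
Using the inclusion inside the integral~\eqref{E:integral} gives more. The tool is the Kantorovich-type inequality for matrix squares of Fujii, Izumino, Nakamoto, and Seo~\cite{FINS}, which is proved in~\eqref{E:square} below.

\begin{proposition}\label{P:refine}
In the setting of Theorem~\ref{T:main}, $\alpha \geq 4\rho/(1+\rho)^2$.
\end{proposition}

\begin{proof}
We may assume that~$\bW$ is invertible, since otherwise~$\rho = 0$. Fix~$\calA \subseteq \calB$, $u \notin \calB$, and~$t \in [0,1]$. For~$\calS \in \{\calA,\calB\}$, let
\begin{equation*}
	\bQ_\calS = \bW^{1/2} \left[ \bZ(\calS) + t\,\ba_u\ba_u^H \right]^{-1} \bW^{1/2},
	\qquad
	\bm{c} = \bW^{-1/2}\ba_u ,
\end{equation*}
so that the integrand in~\eqref{E:integral} is~$\bm{c}^H\bQ_\calS^2\bm{c}$. The eigenvalues of~$\bQ_\calS$ lie between~$p = \lmin(\bW)/\mmax$ and~$q = \lmax(\bW)/\mmin$, and~$\bQ_\calB \preceq \bQ_\calA$ because inversion reverses the order of positive definite matrices. Hence,
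\begin{equation}\label{E:square}
	\bQ_\calB^2
	\preceq (p+q)\,\bQ_\calB - pq\,\bI
	\preceq (p+q)\,\bQ_\calA - pq\,\bI
	\preceq \frac{(p+q)^2}{4pq}\, \bQ_\calA^2 ,
\end{equation}
where the first step is~$(\bQ_\calB - p\bI)(q\bI - \bQ_\calB) \succeq 0$ and the last is~$[(p+q)\bQ_\calA - 2pq\,\bI]^2 \succeq 0$. Evaluating these quadratic forms at~$\bm{c}$ and integrating over~$t$ gives~$\Delta_u(\calA) \geq 4pq\,(p+q)^{-2}\Delta_u(\calB)$. The claim follows from~$p/q = \rho$.
\end{proof}

Proposition~\ref{P:refine} improves on~$\alpha \geq \rho$ whenever~$0 < \rho < 1$. For~$\bH = \bI$ and homoscedastic priors, it reads
\begin{equation*}
	\alpha \geq 1 - \left( \frac{\gamma}{2+\gamma} \right)^2 ,
\end{equation*}
so that~$1-\alpha$ vanishes at least quadratically with the signal-to-noise ratio. At~$\gamma = 1$ it gives~$\alpha \geq 8/9$, compared with~$1/2$ from~\cite{CPR} and~$3/16$ from~\cite{CR}. We do not claim that this constant is optimal.

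\section{Conclusion}

This note derived the near-optimality theorem of Chamon and Ribeiro from one identity, which expresses the gain of a sample as the integral of a weighted squared norm. The sign of the integrand gives monotonicity and its size gives approximate supermodularity~(Lemma~\ref{L:gain}), for general priors and output transforms alike. The classical greedy recursion then yields the guarantee~(Theorem~\ref{T:main}). Comparing the integrands of nested sets gives a sharper constant~(Proposition~\ref{P:refine}). We leave open the best bound on~$\alpha$ in terms of~$\rho$.

\end{document}
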